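# How Many Outcome Regressions Do Doubly Robust Win Measures Need? A Fifth-Root Law up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

With incomplete hierarchical ordinal endpoints, the augmented inverse probability weighted (AIPW) estimator of a win measure fits an outcome regression for every joint category. Merging categories has been suggested as a way to reduce this burden. We determine how far it can be reduced. We consider $n$ participants per arm, missingness explained by treatment and covariates, observation probabilities bounded below, and no smoothness assumptions. The analyst has a missingness model with error $\epsilon$ and may adaptively choose $m$ functions of the endpoints. A black box regresses each function on the covariates with error $\delta$. For $m\ge8$ and tables with at least $8m$ cells, the minimax error for the win probability is $n^{-1/2}+\epsilon\delta+\epsilon^2m^{-5/2}$, up to logarithmic factors. If the outcome models must be built by merging adjacent cells, it is $n^{-1/2}+\epsilon\delta+\epsilon m^{-3/2}$, up to constants. In this model, root-$n$ double robustness over all tables therefore takes about $n^{1/5}$ regressions, whereas the best data-adaptive merging of adjacent cells takes $n^{1/3}$ groups. The lower bounds hold even when every requested regression is returned exactly.

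## 1 Introduction

Win measures compare a treated and a control participant on a list of endpoints, in order of clinical priority. For ordinal endpoints with missing values, Y. Liu et al. (2026) write the win and loss probabilities as sums of products of cell probabilities. They estimate each cell by AIPW (Robins et al., 1994), and the result is consistent if either the missingness model or the outcome model is correct. The outcome model is a multinomial regression on the joint table, so its size grows exponentially with the number of endpoints. Their software accepts at most three endpoints. They suggest merging sparse categories and leave principled, data-adaptive procedures as an open problem.

For a mean, one outcome regression gives double robustness. A win probability is bilinear in the two outcome distributions, and correcting it with one regression per arm leaves a product of errors from the two arms. Correctness of those two regressions does not remove this product. We ask how small it can be made with $m$ regressions.

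Several lines of work bear on the question. Mao (2018) developed doubly robust estimators for pairwise contrasts. S. Liu et al. (2026) identified the cross-arm product as the difference between cellwise AIPW and a direct one-step estimator. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) showed that the product of nuisance errors is unavoidable when the nuisance fits are black boxes, and Gu et al. (2026) studied finer error budgets. These papers do not optimize over the number of regressions.

The closest quantitative result we know comes from communication complexity. Gopalan et al. (2025) showed that two parties exchanging $m$ bits can estimate a greater-than probability with error about $m^{-3/2}$, and no better. The same exponent governs randomized integration of a Lipschitz function (Bakhvalov, 1959). It is thus the natural guess for our problem.

We make two contributions. First, we show that the guess is right for merging adjacent cells. A single random merging attains the exponent $3/2$, and no adaptive merging rule improves on it. Second, and mainly, we show that the guess is wrong in general: the optimal exponent is $5/2$. A regression returns a function of the covariates, which can be used both to reconstruct conditional outcome distributions and to repair the weights. We give an estimator that exploits this, and a lower bound that matches it up to logarithms for all adaptive, randomized procedures.

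Section 2 gives the model and the two estimators. Section 3 gives the lower bounds, and Section 4 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem set-up and assumptions

Each arm $A=a\in\{0,1\}$ has $n$ independent participants. The covariate $X$ has the same unknown distribution in both arms, and $\|\cdot\|$ denotes the $L^2$ norm under that distribution. The endpoints $Y=(Y_1,\dots,Y_K)$ take values in a table with $M$ cells. We number the cells $1,\dots,M$ from worst to best in lexicographic order. For independent outcomes $Y^{(1)}$ and $Y^{(0)}$ from the two arms,
$$p_W=\Pr(Y^{(1)}>Y^{(0)}),\qquad p_L=\Pr(Y^{(1)}<Y^{(0)}),\qquad p_T=1-p_W-p_L .$$

Let $\widetilde R_{1:k}$ indicate that the first $k$ endpoints are observed. We use the assumption of Y. Liu et al. (2026), with a fixed $\eta\ge3$.

**Assumption 1.** For every $k$, $\widetilde R_{1:k}$ is independent of $(Y_1,\dots,Y_k)$ given $(A,X)$, and $\Pr(\widetilde R_{1:k}=1\mid A,X)\ge1/\eta$.

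Write $R=\widetilde R_{1:K}$, $\pi_a(x)=\Pr(R=1\mid A=a,X=x)$ and $\mu_{a,f}(x)=\mathbb E\{f(Y)\mid A=a,X=x\}$. No smoothness is imposed on these functions.

### 2.2 Working models and their cost

The analyst has working propensities $\hat\pi_a$ with values in $[1/\eta,1]$, and can make two kinds of request to an outcome learner.

- A *regression request* specifies an arm $a$ and a response $f:\{1,\dots,M\}\to[0,1]$. It returns a $[0,1]$-valued function $\hat\mu_{a,f}$ and costs one unit.
- A *merged request* specifies an arm and a partition of the cells into $g$ intervals. It returns conditional probabilities for the $g$ groups given $X$. It costs $g-1$ units, the number of linear predictors in a multinomial logistic model.

The working propensities and the map from requests to answers are fixed, as when they are trained on separate data.

**Assumption 2.** For some $\epsilon,\delta\in[0,1]$, we have $\|\hat\pi_a-\pi_a\|\le\epsilon$ and $\|\hat\mu_{a,f}-\mu_{a,f}\|\le\delta$ for all $a$ and $f$. For a merged request, the total variation distance between the returned and true conditional distributions has norm at most $\delta$.

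An error of $0$ describes a correct model, and an error of $1$ imposes no restriction. A *procedure of cost $m$* spends at most $m$ units. It may randomize, and it may choose each request after seeing the data and all earlier answers. A *merging procedure* makes only merged requests. Merging changes the outcome model, while the target remains $p_W$ for the original table.

Throughout, $Z=O_p(r)$ means the following. For each $\alpha>0$ there are $C$ and $n_0$, depending only on $\alpha$ and $\eta$, such that $\Pr(|Z|>Cr)\le\alpha$ for $n\ge n_0$. In particular, all bounds are uniform in $K$ and $M$.

### 2.3 Reduction to a binary hierarchy

Split each arm into three folds of size $n'=\lfloor n/3\rfloor$. Give each participant an independent uniform variable $U$ on $(0,1)$, and set $V=2Y-A+U$. Then $Y^{(1)}>Y^{(0)}$ if and only if $V^{(1)}>V^{(0)}$.

Choose $N=2^J$ with $\sqrt n\le N<2\sqrt n$. Sort the values of $V$ among the complete cases in the first fold of both arms, and cut the line at every $(\lfloor2n'/N\rfloor+1)$th value. This gives at most $N$ ordered intervals, which we pad with empty ones to obtain $N$. Let $T\in\{1,\dots,N\}$ index the interval containing $V$. Let $P_a$ be the distribution of $T$ in arm $a$, and put $p=\Pr(T^{(1)}>T^{(0)})$.

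**Lemma 1.** Under Assumption 1, with probability tending to one uniformly, $P_a(t)\le16\eta/N$ for all $a$ and $t$. On this event, $|p_W-p|\le16\eta/\sqrt n$.

Let $\mathcal D_j$ consist of the $2^j$ dyadic subintervals of $\{1,\dots,N\}$ at level $j$, for $0\le j<J$. Each $I\in\mathcal D_j$ has a lower half $I^-$ and an upper half $I^+$, and
$$p=\sum_{j<J}\sum_{I\in\mathcal D_j}P_1(I^+)P_0(I^-).\tag{1}$$
This is the layerwise decomposition of Y. Liu et al. (2026), applied to the binary digits of $T$.

The regression of $f(T)$ on $X$ equals that of the known function $\mathbb E\{f(T)\mid Y,A=a\}$. It therefore costs one request, after rescaling the response to $[0,1]$. Given a working regression $h$, the AIPW estimate of the mean of $f(T)$ is
$$\mathbb P\big[h(X)+R\{f(T)-h(X)\}/\hat\pi_a(X)\big],\tag{2}$$
where $\mathbb P$ averages over one fold of arm $a$.

### 2.4 Proposed estimator based on random merging

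We sample terms of (1), in the manner of multilevel Monte Carlo (Heinrich, 2001). Let $q$ be the largest power of two not exceeding $\max\{1,\min(m/36,n^{1/3})\}$, and let $D=\lfloor\frac32\log_2q\rfloor$. For each $j<D$, draw a simple random sample $\mathcal D_j^*$ of $m_j=\min(2^j,q^22^{-j})$ intervals from $\mathcal D_j$. At most $3q$ intervals are drawn in total.

Each sampled interval has three boundaries, counting its midpoint. In each arm, a boundary splits at most one cell. Make that cell a group of its own, and merge all cells between such groups. The two merged requests cost at most $36q$, and none is needed if $q=1$. They supply working regressions for the indicators of $T\in I^\pm$.

On the second fold, let $\check P_a(I^\pm)$ be the AIPW estimates and $\tilde P_a(I^\pm)$ the IPW estimates, obtained by taking $h=0$ in (2). Clip both to $[0,16\eta^22^{-j}]$. Let $\tilde p$ be (1) evaluated at the unclipped IPW estimates. Define
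$$\hat p^{\rm merge}=\tilde p+\sum_{j<D}\frac{2^j}{m_j}\sum_{I\in\mathcal D_j^*}\big\{\check P_1(I^+)\check P_0(I^-)-\tilde P_1(I^+)\tilde P_0(I^-)\big\}.$$

**Theorem 1.** Under Assumptions 1 and 2, for every $m\ge1$, this is a merging procedure of cost $m$, and
$$\hat p^{\rm merge}-p_W=O_p\big(n^{-1/2}+\epsilon\delta+\epsilon m^{-3/2}\big).$$

### 2.5 Improving the rate by sketched outcome regressions

Write $|\cdot|$ for Euclidean length. Let $\phi(t)\in\{0,1\}^{2N-2}$ list the indicators of $t\in I^+$ and $t\in I^-$ over all intervals in (1), so that $|\phi(t)|^2=J$. Define a linear contraction $B$ by $(Bv)_{I^+}=v_{I^-}$ and $(Bv)_{I^-}=0$. Then $\langle\phi(t),B\phi(t')\rangle$ is the indicator of $t>t'$. With
$$z_a(x)=\mathbb E\{\phi(T)\mid A=a,X=x\},\qquad\zeta_a=\mathbb Ez_a(X),$$
equation (1) becomes $p=\langle\zeta_1,B\zeta_0\rangle$.

Let $q=\min\{\lfloor(m-2)/6\rfloor,\lfloor n^{2/9}\rfloor\}$. Draw independent $q\times(2N-2)$ matrices $S_1,S_2,S_3$ with independent, equally likely entries $\pm q^{-1/2}$. For $l=1,2$, regress the $q$ coordinates of $S_l\phi(T)$ on $X$ in each arm, and call the vector of answers $h_{al}$.

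**Step 1: reconstruction.** Let $\mathcal C$ be the convex hull of $\phi(1),\dots,\phi(N)$, and choose
$$\hat z_a(x)\in\arg\min_{z\in\mathcal C}|S_1z-h_{a1}(x)|.$$

**Step 2: balancing.** On the second fold of arm $a$, let $\|\cdot\|_n$ be the empirical $L^2$ norm. For weights $w\in[1,\eta]^{n'}$, define the imbalance
$$\Gamma(w)=\big|\mathbb P[(Rw-1)\{h_{a2}(X)-S_2\hat z_a(X)\}]\big|.$$
Choose $\hat w$ to minimize $\Gamma(w)+(J/q)\|w-1/\hat\pi_a\|_n$, and set
$$\hat\zeta_a=\mathbb P\big[\hat z_a(X)+R\hat w\{\phi(T)-\hat z_a(X)\}\big].$$

**Step 3: correction.** On the third fold, use (2) with new regression requests to estimate the means of the following responses.

- In arm 1, use $\langle\phi(T),B\hat\zeta_0\rangle$ and $S_3\phi(T)$. Call the estimates $\hat G_1$ and $\hat F_1$.
- In arm 0, use $\langle\hat\zeta_1,B\phi(T)\rangle$ and $S_3B\phi(T)$. Call the estimates $\hat G_0$ and $\hat F_0$.

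The estimator is
$$\hat p^{\rm sketch}=\hat G_1+\hat G_0-\langle\hat\zeta_1,B\hat\zeta_0\rangle+\big\langle\hat F_1-S_3\hat\zeta_1,\ \hat F_0-S_3B\hat\zeta_0\big\rangle .$$
Its cost is $6q+2\le m$.

**Theorem 2.** Under Assumptions 1 and 2, for every $m\ge8$,
$$\hat p^{\rm sketch}-p_W=O_p\Big[n^{-1/2}+\epsilon\delta+\big\{\epsilon^2m^{-5/2}+(\epsilon\delta)^{5/3}\big\}\log^2n\Big].$$

Neither estimator uses the values of $\epsilon$ or $\delta$. The exponent $5/2$ arises as follows. Steps 1 and 2 each shrink the bias in each arm by $q^{-1/2}$, so they shrink the cross-arm product by $q^{-2}$. Step 3 estimates that product with a further gain of $q^{-1/2}$.

**Remark 1.** The separate steps have precedents. Step 1 is the compressed label regression of Hsu et al. (2009). Step 2 combines calibration on fitted values (Wu and Sitter, 2001), residual balancing (Athey et al., 2018) and random range finding (Halko et al., 2011). Step 3 uses the sketch of Alon et al. (1999) and a bilinear correction of the kind used by Gopalan et al. (2025). The contribution here is that the three gains multiply and that their product is optimal.

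## 3 Lower Bounds

**Theorem 3.** There are absolute constants $c>0$ and $n_0$ for which the following holds. Let $n\ge n_0$, $m\ge1$ and $\epsilon,\delta\in[0,1]$, and fix any table with $M\ge8m$ cells.

(i) For every procedure $\hat p$ of cost $m$, there are a distribution and working models satisfying Assumptions 1 and 2 under which
$$\Pr\Big\{|\hat p-p_W|\ge c\Big(n^{-1/2}+\epsilon\delta+\frac{\epsilon^2m^{-5/2}}{\log n}\Big)\Big\}\ge\frac14 .$$

(ii) For every merging procedure of cost $m$, the same holds with the last term replaced by $\epsilon m^{-3/2}$.

The term $\epsilon\delta$ is the known black-box barrier. The terms involving $m$ are new, and they are proved with a learner that answers every request exactly.

The two examples hide information in different ways. Against merging, it is placed inside pairs of adjacent cells, most of which the analyst cannot afford to separate. A general response can examine all pairs at once, so part (i) needs another construction. There the conditional outcome distribution varies equally in $2m$ directions, and missingness depends on one hidden direction in each arm. The win probability depends on the angle between the two hidden directions.

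Call a sequence of procedures *root-$n$ doubly robust* if its error is $O_p(n^{-1/2})$ over all tables, distributions and working models with $\epsilon\delta\le n^{-1/2}$. This includes the cases where one model is correct and the other is arbitrary. Taking $\epsilon=1$ and $\delta=0$ in Theorem 3, and applying Theorems 1 and 2, gives the following.

**Corollary 1.** Under Assumptions 1 and 2, root-$n$ double robustness is attainable at cost $\lceil n^{1/5}(\log n)^{4/5}\rceil$, and it requires cost at least of order $n^{1/5}(\log n)^{-2/5}$. For merging procedures, cost of order $n^{1/3}$ is necessary and sufficient.

**Remark 2.** The results extend to the four win measures. Reversing the order of the cells gives $p_L$ at the same cost. Substitution then gives the net benefit and the desirability of outcome ranking. It also gives the win ratio and win odds when their denominators are bounded away from zero. Conversely, in each lower-bound example $p_T$ is a known constant and $p_W,p_L$ are bounded away from zero. Each measure is then a known bi-Lipschitz function of $p_W$, so Theorem 3 applies to it.

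**Remark 3.** Part (i) also covers mergers of nonadjacent cells, since an exact model for $g$ groups amounts to $g-1$ exact regressions. Part (ii) also covers merging adjacent categories separately within each endpoint, provided one endpoint has at least $4m$ categories. To see this, place the example on that endpoint and hold the others constant.

## 4 Concluding Remarks

In the black-box model, the outcome regressions needed for root-$n$ double robustness need not grow in number with the table. About $n^{1/5}$ suffice, and polynomially fewer do not. Merging adjacent cells also removes the dependence on the table, but even the best rule needs polynomially more groups.

The scope of these results should be kept in mind. The lower bounds are uniform over distributions, and they concern responses that are functions of one participant's endpoints. They do not preclude gains from a correct joint model, such as proportional odds, that determines all regressions at once. Nor do they cover models for pairs of participants, or learners that accept a threshold as an extra covariate.

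A factor of $\log^3n$ separates the bounds on the $m^{-5/2}$ term. Our estimators use outcomes only from complete cases, which is enough for the worst-case rate but may lose efficiency. We have not studied confidence intervals or numerical performance.

## Appendix A: Technical Proofs

Constants $C$ depend only on $\eta$. In A.2 and A.3 we condition on the first fold and on the event in Lemma 1, so it suffices to bound the error in estimating $p$.

### A.1 Preliminary results

*Proof of Lemma 1.* For large $n$, each of the $N$ intervals contains at most $3n'/N$ complete cases from the first fold. Fix an arm. Divide the line into consecutive pieces with $\Pr(R=1,V\in\text{piece}\mid A=a)=8/N$, followed by one remainder of smaller mass.

By the Chernoff bound, a full piece contains at most $4n'/N$ complete cases with probability at most $e^{-n'/N}$. Outside an event of probability $Ne^{-n'/N}$, therefore, no interval contains a full piece in either arm. Each interval then meets at most two pieces, and Assumption 1 gives
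$$P_a(t)\le\eta\Pr(R=1,T=t\mid A=a)\le16\eta/N .$$
Finally, $0\le p_W-p\le\sum_tP_1(t)P_0(t)\le16\eta/N$. ∎

Let $f$ be scalar or vector valued, and let $h$ be independent of the fold used in (2). The bias and total variance of (2) satisfy
$$\text{bias}=\mathbb E\{(\pi_a/\hat\pi_a-1)(\mu_{a,f}-h)\},\qquad\text{variance}\le\frac Cn\big\{\mathbb E|f(T)|^2+\mathbb E|h(X)|^2\big\}.\tag{A.1}$$
Also, $\|\pi_a/\hat\pi_a-1\|\le\eta\epsilon$.

We use the following case of Theorem 1.1 in Liaw et al. (2017). For a bounded set $\mathcal T$, let $\gamma(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}|\langle g,v\rangle|$, where $g$ is standard normal. A matrix $S$ with $q$ rows and independent, equally likely entries $\pm q^{-1/2}$ satisfies
$$\mathbb E\sup_{v\in\mathcal T}\big||Sv|-|v|\big|\le Cq^{-1/2}\gamma(\mathcal T).\tag{A.2}$$

### A.2 Proof of Theorem 1

Let $\mu_{a,I}(x)=\Pr(T\in I\mid A=a,X=x)$ and $\bar P_a(I)=\mathbb E\{(\pi_a/\hat\pi_a)\mu_{a,I}\}$. Let $\bar p$ be (1) evaluated at $\bar P_1,\bar P_0$, and put
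$$x_I=P_1(I^+)P_0(I^-)-\bar P_1(I^+)\bar P_0(I^-).$$
Then
$$\hat p^{\rm merge}-p=(\tilde p-\bar p)+\Big(\sum_{j<D}\frac{2^j}{m_j}\sum_{I\in\mathcal D_j^*}x_I-\sum_{j<J}\sum_{I\in\mathcal D_j}x_I\Big)+E,$$
where $E$ is the error from estimating the sampled $x_I$. The statistic $\tilde p$ is a two-sample U-statistic with mean $\bar p$ and kernel bounded by $\eta^2$. Hence the first term is $O_p(n^{-1/2})$.

*The second term.* For $I\in\mathcal D_j$, both $P_a(I^\pm)$ and $\bar P_a(I^\pm)$ lie in $[0,16\eta^22^{-j}]$. By Cauchy–Schwarz,
$$|\bar P_a(I^\pm)-P_a(I^\pm)|^2\le P_a(I^\pm)\,\mathbb E\{(\pi_a/\hat\pi_a-1)^2\mu_{a,I^\pm}\}.$$
Summing over a level gives $\sum_{I\in\mathcal D_j}x_I^2\le C\epsilon^28^{-j}$, and thus $\sum_{I\in\mathcal D_j}|x_I|\le C\epsilon2^{-j}$. The omitted levels $j\ge D$ therefore contribute at most $C\epsilon q^{-3/2}$.

Levels with $2^j\le q$ are sampled completely. The other sampled levels are estimated without bias, with total variance at most
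$$\sum_{j:\,2^j>q}\frac{2^j}{m_j}\,C\epsilon^28^{-j}\le C\epsilon^2q^{-3}.$$
So the second term is $O_p(\epsilon q^{-3/2})$.

*The term $E$.* Condition on the sampled intervals and fix $j$. Their halves are disjoint. The working probabilities of these halves thus sum to at most one, and their absolute errors sum to at most twice the total variation error of the merged model.

By (A.1), the absolute biases of the unclipped AIPW estimates sum to at most $C\epsilon\delta$, and their variances sum to at most $C/n$. Their expected absolute errors therefore sum to at most $C(\epsilon\delta+\sqrt{m_j/n})$. The same bound holds for the IPW estimates, regarded as estimates of $\bar P_a$. Clipping can only reduce these errors.

In $E$, each error is multiplied by at most $(2^j/m_j)\,C2^{-j}=C/m_j$. Since $\sum_{j<D}m_j^{-1/2}\le C$,
$$\mathbb E|E|\le C\sum_{j<D}\big\{\epsilon\delta/m_j+(m_jn)^{-1/2}\big\}\le C(\epsilon\delta+n^{-1/2}).$$
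Finally, $q^{-3/2}\le C(m^{-3/2}+n^{-1/2})$. ∎

### A.3 Proof of Theorem 2

Omit the arm subscript until Step 3. Each coordinate of $S_l\phi(t)$ lies in $[-J/\sqrt q,J/\sqrt q]$. Assumption 2 and rescaling give
$$|h_l(x)|\le J,\qquad\|h_l-S_lz\|\le2J\delta .\tag{A.3}$$

*Step 1.* Since $|\phi(t)|^2=J$, the Gaussian maximal inequality gives
$$\gamma(\mathcal C-\mathcal C)\le2\sqrt{2J\log(2N)}\le CJ.$$
Let $\Xi_1$ be the supremum in (A.2) for $S_1$ and $\mathcal C-\mathcal C$, so $\Xi_1=O_p(J/\sqrt q)$. Put $r=z-\hat z$. Because $z(x)\in\mathcal C$, the definition of $\hat z$ gives
$$|r(x)|\le|S_1r(x)|+\Xi_1\le2|h_1(x)-S_1z(x)|+\Xi_1$$
for all $x$. By (A.3) and Markov's inequality on the second fold,
$$\|r\|_n=O_p\{J(q^{-1/2}+\delta)\}.\tag{A.4}$$

*Step 2.* Let $w^*=1/\pi(X)$ and $\beta=\epsilon+q/\sqrt n$. The summands in $\Gamma(w^*)$ are conditionally centered and have length at most $CJ$. Hence $\Gamma(w^*)=O_p(J/\sqrt n)$. Also $\|w^*-1/\hat\pi\|_n=O_p(\epsilon)$. Comparing the objective at $\hat w$ and at $w^*$ yields
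$$\Gamma(\hat w)=O_p(J\beta/q),\qquad\|\hat w-w^*\|_n=O_p(\beta).\tag{A.5}$$

Set $b=\mathbb P\{R(\hat w-w^*)r(X)\}$. Since $S_2r=(h_2-S_2\hat z)-(h_2-S_2z)$, (A.3) and (A.5) imply
$$|S_2b|\le\Gamma(\hat w)+\Gamma(w^*)+\|\hat w-w^*\|_n\|h_2-S_2z\|_n=O_p\{J\beta(q^{-1}+\delta)\}.$$

To pass from $S_2b$ to $b$, consider the ellipsoid
$$\mathcal E=\big\{\mathbb P[u\,r(X)]:u\in\mathbb R^{n'},\ \|u\|_n\le1\big\}.$$
It is independent of $S_2$, and $\gamma(\mathcal E)=\mathbb E_g\|\langle g,r\rangle\|_n\le\|r\|_n$. Let $\Xi_2$ be the supremum in (A.2) for $S_2$ and $\mathcal E$. By (A.4), $\Xi_2=O_p\{J(q^{-1}+\delta)\}$. Although $b$ depends on $S_2$, it belongs to $\|\hat w-w^*\|_n\,\mathcal E$. Therefore
$$|b|\le|S_2b|+\|\hat w-w^*\|_n\Xi_2=O_p\{J\beta(q^{-1}+\delta)\}.$$

Now write
$$\hat\zeta-\zeta=(\mathbb Pz-\zeta)+\mathbb P[R\hat w\{\phi(T)-z\}]+\mathbb P\{(Rw^*-1)r\}+b .$$
The first three terms are $O_p(\sqrt{J/n})$. For the second, note that $\hat w$ depends on the second fold only through $(X,R)$, so the summands are conditionally independent and centered. Consequently, $e_a=\zeta_a-\hat\zeta_a$ satisfies
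$$|e_a|=O_p(\Delta),\qquad\Delta=J\big(\epsilon/q+\epsilon\delta+q/\sqrt n\big).\tag{A.6}$$

*Step 3.* Bilinearity gives
$$p=\langle\zeta_1,B\hat\zeta_0\rangle+\langle\hat\zeta_1,B\zeta_0\rangle-\langle\hat\zeta_1,B\hat\zeta_0\rangle+\langle e_1,Be_0\rangle .$$
Each $\hat\zeta_a$ is a linear combination of the $\phi(t)$ whose absolute coefficients sum to at most $1+2\eta$. The two scalar responses in Step 3 are therefore bounded by $1+2\eta$.

Put $\rho=n^{-1/2}+\epsilon\delta$. By (A.1), $\hat G_1$ and $\hat G_0$ estimate the first two terms with error $O_p(\rho)$. The bounds (A.3) hold for the two vector responses as well. Thus $\hat F_1-S_3\zeta_1$ and $\hat F_0-S_3B\zeta_0$ are $O_p(J\rho)$.

For fixed vectors $v$ and $v'$, we have $\mathbb E\langle S_3v,S_3v'\rangle=\langle v,v'\rangle$, and the variance is at most $2|v|^2|v'|^2/q$. Since $S_3$ is independent of $(e_1,e_0)$, (A.6) gives
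$$\hat p^{\rm sketch}-p=O_p\big(\rho+\Delta^2q^{-1/2}+J\rho\Delta+J^2\rho^2\big).$$
The last three terms together are at most
$$CJ^2\big\{\epsilon^2q^{-5/2}+(\epsilon\delta)^2+q^2/n+\rho\epsilon/q\big\}.$$
Young's inequality gives $\rho\epsilon/q\le\epsilon^2q^{-5/2}+\rho^{5/3}$. The choice of $q$ gives $q^2/n\le n^{-5/9}$ and $q^{-5/2}\le C(m^{-5/2}+n^{-5/9})$. Since $J\le C\log n$ and $n^{-5/9}\log^2n\le Cn^{-1/2}$, the theorem follows. ∎

### A.4 Proof of Theorem 3

It suffices to prove each term separately, because the largest of three terms is at least a third of their sum. In every example, $\hat\pi_a=1/2$ and each participant has either all endpoints observed or none. Missingness is independent of $Y$ given $(A,X)$, with $\pi_a\ge1/3$. Assumption 1 thus holds at every layer.

We place a prior on distributions and bound the average failure probability. Except in A.4.1, $X$ is uniform on $[0,1]$, which is divided into $L$ equal bins. Nuisance functions are constant on bins, in the spirit of Robins and Ritov (1997). Two participants in the same arm share a bin with probability at most $n^2/L$. We exclude this event.

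#### A.4.1 The term $n^{-1/2}$

Let $X$ be binary, with $\Pr(X=1)=1/2\pm c_1/\sqrt n$, and let $\pi_a=1/2$. Set $Y=1+X$ in arm 1. In arm 0, let $Y$ be uniform on $\{1,2\}$ and independent of $X$.

The exact learner gives the same answers under both signs. The two values of $p_W$ differ by $c_1/\sqrt n$, while the Kullback–Leibler divergence between the samples is at most an absolute constant times $c_1^2$. For small $c_1$, Le Cam's two-point inequality gives the claim.

#### A.4.2 The term $\epsilon\delta$ and the bound for merging

Arrange the first $2d$ cells into pairs $\{2i-1,2i\}$. In arm 0, let $Y$ be uniform on these cells and independent of $X$, with $\pi_0=1/2$. In arm 1, assign $L/d$ bins to each pair. Draw independent uniform signs $s_i$ for the pairs and $\tau_b$ for the bins.

Let $\kappa=\epsilon/3$ and $\alpha\in[0,1]$. On a bin $b$ assigned to pair $i$, the outcome lies in that pair, and
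$$\pi_1=\frac{1+\kappa\tau_b}{2},\qquad\Pr(Y=2i\mid X)=\frac12+\frac{\alpha s_i}{4}(\kappa-\tau_b).$$
The average of $(1+\kappa\tau_b)(\kappa-\tau_b)$ over $\tau_b$ is zero. A participant in this bin is therefore missing with probability $1/2$, and is observed in either cell with probability $1/4$, whatever the value of $s_i$. So the sample is independent of $(s_1,\dots,s_d)$.

Since $p_W=\mathbb E(Y^{(1)}-1)/(2d)$, as $L\to\infty$ we have
$$p_W=\text{constant}+\frac{\alpha\kappa}{8d^2}\sum_{i=1}^ds_i+o_p(1).\tag{A.7}$$

For the term $\epsilon\delta$, take $d=1$ and $\alpha=\delta$, and let the learner answer as if $\alpha=0$. Its error is at most $\delta/3$, and its answers are independent of $s_1$. By (A.7), any procedure errs by at least $\epsilon\delta/48$ with probability at least $1/2-o(1)$.

For merging, take $d=2m$ and $\alpha=1$, with an exact learner. An answer depends on the variables of pair $i$ only if the partition separates its two cells. When this happens, reveal $s_i$ and all $\tau_b$ for that pair. At most $m$ pairs are ever separated.

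Given the covariates, the variables and observations belonging to different pairs are independent. By induction on the requests, the signs of the unseparated pairs remain independent and uniform given everything seen. There are at least $m$ of them.

Their sum lies on a lattice of spacing two, and each value has probability at most $\min(1/2,m^{-1/2})$. An interval of radius $\sqrt m/4$ contains at most one lattice point if $m<16$, and at most $\sqrt m/4+1$ otherwise. In both cases it has probability at most $1/2$. By (A.7), the error is at least $\epsilon m^{-3/2}/800$ with probability at least $1/2-o(1)$. Taking $L$ large proves part (ii).

#### A.4.3 The term $\epsilon^2m^{-5/2}/\log n$

We may assume that this term exceeds $n^{-1/2}$, since otherwise A.4.1 suffices. Set
$$d=2m\le n,\qquad L=n^3,\qquad\sigma=\frac1{12\sqrt{\log n}}.$$

*The distributions.* Let $\nu$ be the uniform distribution on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Independently in the two arms, draw a uniform unit vector $u_a$. Given $u_a$, draw independent vectors $\xi_{ab}$ for $b=1,\dots,L$, with density
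$$1+\tfrac\epsilon2\operatorname{sgn}\langle u_a,\xi\rangle$$
relative to $\nu$.

Divide the first $4d$ cells into $d$ consecutive blocks of four, and label the cells $(i,j)$ with $i\le d$ and $j\le4$. Put
$$v^{(1)}=(1,-1,-1,1),\qquad v^{(0)}=(1,-3,3,-1).$$
On bin $b$ of arm $a$, define
$$\pi_a=\frac1{2+\epsilon\operatorname{sgn}\langle u_a,\xi_{ab}\rangle},\qquad\Pr\{Y=(i,j)\mid X\}=\frac{1+\sigma\xi_{ab,i}\,v_j^{(a)}}{4d}.\tag{A.8}$$
Then $\pi_a\ge1/3$ and $|\pi_a-1/2|\le\epsilon$. The learner is exact.

The cell probabilities are valid if every $|\xi_{ab,i}|\le4\sqrt{\log n}$. The spherical cap bound $\nu(|\xi_1|>t)\le2e^{-t^2/2}$ (Ball, 1997, Lemma 2.2) shows that this fails with probability at most $6Ldn^{-8}=o(1)$. In a bin where it fails, generate a uniform outcome and answer requests by the linear formula implied by (A.8), clipped to $[0,1]$. This defines the experiment everywhere, and it affects the final probability bound by only $o(1)$.

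*The target.* Both patterns satisfy $\sum_jv_j^{(a)}=\sum_jjv_j^{(a)}=0$. Moreover,
$$\sum_jv_j^{(1)}v_j^{(0)}=0,\qquad\sum_{j,j'}v_j^{(1)}v_{j'}^{(0)}\operatorname{sgn}(j-j')=4 .$$
All linear terms and all terms between different blocks therefore vanish in $p_T$ and in $p_W-p_L$. With $\bar\xi_a=L^{-1}\sum_b\xi_{ab}$, we obtain $p_T=1/(4d)$ and
$$p_W=\frac12\Big(1-\frac1{4d}\Big)+\frac{\sigma^2}{8d^2}\langle\bar\xi_1,\bar\xi_0\rangle .$$

By symmetry, $\mathbb E(\xi_{ab}\mid u_a)=\epsilon\lambda u_a/2$, where $\lambda=\mathbb E_\nu|\xi_1|\in[\sqrt{2/\pi},1]$. The conditional mean squared deviation of $\bar\xi_a$ is at most $d/L$. Hence
$$p_W=\frac12\Big(1-\frac1{4d}\Big)+\frac{\epsilon^2\lambda^2\sigma^2}{32d^2}\langle u_1,u_0\rangle+O_p(n^{-3/2}).\tag{A.9}$$

*What the sample reveals.* For a participant in bin $b$, multiplying the density of $\xi_{ab}$ by $\pi_a$ gives
$$\Pr(R=1,\ \xi_{ab}\in\cdot\mid u_a)=\tfrac12\nu(\cdot).$$
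So $R$ is independent of $u_a$, and so is the vector $\xi_{ab}$ of a complete case. Reveal these vectors. Condition on them, on the whole sample, and on the procedure's random seed.

Under this conditioning, each $u_a$ is still uniform. Given $u_a$, the unrevealed vectors are independent. Their densities are $1+\epsilon\operatorname{sgn}\langle u_a,\xi\rangle$ in bins holding an incomplete case, and are unchanged in empty bins.

Let $H_a$ be the matrix whose columns are $u_a$ and the unrevealed $\xi_{ab}$. The matrices $H_1$ and $H_0$ are independent. Each has a distribution invariant under left multiplication by any $d\times d$ orthogonal matrix. Write $H=(H_1,H_0)$.

*What the requests reveal.* By (A.8), the answer to a regression request on bin $b$ is determined by $\langle\omega,\xi_{ab}\rangle$, where $\omega\in\mathbb R^d$ is determined by the request. A merged request of cost $g-1$ is equivalent to $g-1$ such requests. It is enough to reveal $\omega^\top H$ each time.

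We remove adaptivity by a standard rotation argument (see Braverman et al., 2020). We claim that after $l\le m$ requests there is an orthogonal matrix $O_l$ with two properties:

1. $O_lH$ has the same distribution as $H$.
2. Both $O_l$ and everything seen so far are functions of the first $l$ rows of $O_lH$.

Start with $O_0=I$. Given $O_l$, the next vector $\omega$ is a function of the first $l$ rows of $O_lH$. Choose an orthogonal matrix $Q$ of size $d-l$, depending only on those rows, such that $\omega$ lies in the span of the first $l+1$ rows of $O_{l+1}=\operatorname{diag}(I_l,Q)O_l$. Given the first $l$ rows of $O_lH$, its remaining rows are orthogonally invariant. This proves property 1 for $l+1$. The identity $\omega^\top H=(O_{l+1}\omega)^\top O_{l+1}H$ proves property 2.

Rotation preserves $\langle u_1,u_0\rangle$. We may thus assume that the procedure sees only the first $m$ rows of $H$.

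*The remaining uncertainty.* Write $\langle u_1,u_0\rangle$ as its known part plus $Z$, the contribution of the last $m$ coordinates. Changing the signs of the last $m$ rows of $H_1$ preserves the distribution of $H$ and everything seen. It changes $Z$ to $-Z$. For every $t>0$, any estimator of $\langle u_1,u_0\rangle$ therefore errs by at least $t$ with probability at least $\frac12\Pr(|Z|\ge t)$.

Represent $u_a$ as $g_a/|g_a|$, with $g_a$ standard normal in $\mathbb R^d$. Let $g_0''$ denote the last $m$ coordinates of $g_0$. Then
$$Z=\frac{|g_0''|\,W}{|g_1|\,|g_0|},$$
where $W$ is standard normal. The variables $|g_a|^2/d$ and $m/|g_0''|^2$ are bounded in probability, uniformly in $m\ge1$. A union bound gives an absolute $c_0>0$ such that $\Pr(|Z|\ge c_0/\sqrt d)\ge0.9$.

By (A.9), any estimator of $p_W$ thus errs by at least
$$\frac{c_0\,\epsilon^2\lambda^2\sigma^2}{64\,d^{5/2}}\ \ge\ \frac{c\,\epsilon^2m^{-5/2}}{\log n}$$
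with probability at least $0.45-o(1)$. Here the remainder in (A.9) is negligible, because $\epsilon^2m^{-5/2}/\log n>n^{-1/2}$. For large $n$, some valid distribution in the support of the prior has failure probability at least $1/4$. This proves part (i). ∎
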